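\documentclass[ejsv2,noshowframe]{imsart}
\RequirePackage{amsthm,amsmath,amsfonts}
\RequirePackage[numbers]{natbib}

\startlocaldefs
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}ar}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cR}{\mathcal{R}}
\endlocaldefs

\begin{document}
\begin{frontmatter}
\title{Limits of Mixed Semi-Supervised Generalized Linear Regression, with Counterexamples for Every Smooth Nonlinear Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Limits of Mixed Semi-Supervised Regression}

\begin{abstract}
Yuval and Rosset proposed two ways to mix the supervised estimator of a generalized linear model with a semi-supervised one: averaging the estimators and averaging the losses. Using a quadratic approximation of the predictive error, they concluded that some mixing ratio $\alpha>0$ always improves prediction. We determine how far this conclusion extends to the exact error, when the covariate distribution is known and the losses are minimized over a compact set. In fixed dimension, we expand the exact error uniformly in $\alpha$ and find that the approximation omits terms of the same order as the one that produces the gain. For every $C^4$ non-affine link with positive derivative, every dimension $p\ge2$ and either mechanism, we construct a correctly specified model in which every $\alpha\in(0,1]$ increases the error for all large sample sizes $n$. The same happens in logistic regression with Gaussian covariates. It suffices that the linear predictor have standard deviation at least $4$ when estimators are averaged, and at least $3p+5$ when losses are averaged. For averaged estimators in this model, the increase has a positive limit when $p/n$ tends to a small positive constant.
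\end{abstract}

\begin{keyword}[class=MSC]
\kwd[Primary ]{62J12}
\kwd[; secondary ]{62F12}
\end{keyword}

\begin{keyword}
\kwd{Semi-supervised regression}
\kwd{Generalized linear model}
\kwd{Logistic regression}
\kwd{Higher-order asymptotics}
\end{keyword}
\end{frontmatter}

\section{Introduction}
Unlabeled covariates are often plentiful, and semi-supervised learning (SSL) tries to turn them into better predictions. In a correctly specified parametric regression this is difficult, since they add nothing to the likelihood of the coefficients \citep{zhang2000}. Accordingly, the first-order gains established in fixed dimension come from misspecification \citep{sokolovska2008,chakrabortty2018,azriel2022}.

Yuval and Rosset \cite{YR}, building on \cite{YR22}, identified a gain that needs no misspecification. In a generalized linear model (GLM), part of the loss does not involve the response, and its sample average can be replaced by its expectation. Their \textit{mixed-SSL} estimators move from the supervised fit toward this semi-supervised fit by an amount $\alpha$. They show that a quadratic approximation of the predictive error has negative slope at $\alpha=0$, whatever the link and the covariate distribution. From this they conclude that some positive mixing ratio is always beneficial. For a nonlinear link, the passage to the exact error is supported in \cite{YR} by simulations.

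The negative results on SSL that we know of do not address this passage. They concern misspecified generative models \citep{cozman2003}, or guarantees that must hold for every labeling of the unlabeled points \citep{krijthe2018}. Here the model is correct, the error is an average, and $\alpha$ may be tuned with knowledge of the true coefficients. Recent work on distillation \citep{dang2026} also mixes a supervised predictor with one fitted on unlabeled data, but lets the weight take either sign. The claim in \cite{YR} is specifically that a \textit{positive} weight helps.

In this paper we compute the slope of the exact error and show that, among smooth links and in dimension at least two, the claim holds for all covariate distributions only when the link is affine. We then show that failure does not require an unusual design. In logistic regression with Gaussian covariates, averaging the two estimators is harmful for every $\alpha>0$ and all large $n$ once the signal exceeds an explicit constant that does not depend on the dimension. When $p/n$ tends to a small positive limit, this harm does not vanish. This contrasts with the constant-factor improvement proved in \cite{YR} for the linear model in the same regime.

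The tools are standard. In fixed dimension we use stochastic expansions of the kind developed for second-order efficiency and bias correction \citep{efron1975,cordeiro1991}. In proportional dimensions we use the equations of Sur and Cand\`es \cite{sur2019} for the logistic maximum likelihood estimator, obtained by Gaussian comparison as in \cite{salehi2019}.

\subsection{Setup and notations}
We follow the notation of \cite{YR}. The labeled sample $(X,Y)$ consists of $n$ i.i.d.\ pairs $(x_i,y_i)\in\mathbb{R}^p\times\mathbb{R}$. The covariate distribution $P_x$ has mean zero and positive definite covariance $\Sigma$, and
\[
\E[y\mid x]=g(x^t\beta),\qquad \Var(y\mid x)=\sigma^2g'(x^t\beta),\qquad \sigma^2>0 .
\]
Throughout, the link $g$ is four times continuously differentiable on $\mathbb{R}$, $g'>0$, and $G'=g$. The predictive error of a vector $b$, and that of an estimator $\beta_T$, are
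\[
\cR(b)=\E_x\left[G(x^tb)-x^tb\,g(x^t\beta)\right],\qquad R_\beta(\beta_T)=\E\,\cR(\beta_T).
\]
We adopt the \textit{total information} assumption of \cite{YR}: the unlabeled data determine $P_x$. The supervised and semi-supervised losses are
\[
\hat L(b)=\frac1n\sum_{i=1}^n\left[G(x_i^tb)-x_i^tb\,y_i\right],\qquad
\breve L(b)=\E_x\,G(x^tb)-\frac1n\sum_{i=1}^n(x_i-\bar x)^tb\,(y_i-\bar y),
\]
with minimizers $\hat\beta$ and $\breve\beta$. For $\alpha\in[0,1]$, \textit{linear mixing} and \textit{loss mixing} give
\[
\dot\beta_\alpha=(1-\alpha)\hat\beta+\alpha\breve\beta,\qquad
\ddot\beta_\alpha=\arg\min\left\{(1-\alpha)\hat L+\alpha\breve L\right\}.
\]

Unrestricted minimizers can fail to exist, as with separated data in logistic regression, and then $R_\beta$ is undefined. We therefore minimize all losses over a fixed compact convex set $\Theta$ that contains $\beta$ in its interior. The set may be arbitrarily large. In all our results the constraint is inactive with probability tending to one, and the leading terms do not depend on $\Theta$. We write $|\cdot|$ for the Euclidean norm of an array and $P_n$ for the average over the labeled sample.

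\subsection{Outline of the paper}
Section~\ref{S-exp} expands the exact error of both mixed estimators. Section~\ref{S-link} characterizes the links for which mixing is always beneficial. Section~\ref{S-log} treats logistic regression with Gaussian covariates in fixed dimension, and Section~\ref{S-prop} treats it in proportional dimensions. All proofs are in Appendix~\ref{appA}.

\section{The exact error of mixed semi-supervised GLM}\label{S-exp}
In this section $p$, $P_x$ and $\beta$ are fixed and $n\to\infty$.

\begin{Assump}\label{A1}
The distribution $P_x$ has a density bounded by a multiple of a centered Gaussian density. The response $y$ and the envelope
\[
F(x)=\sup_{b\in\Theta}\Big\{\frac1{g'(x^tb)}+\sum_{j=0}^4|g^{(j)}(x^tb)|\Big\}
\]
have finite moments of all orders.
\end{Assump}

This covers logistic and Poisson regression with Gaussian covariates. If $P_x$ has a bounded density and bounded support, it only requires the moments of $y$.

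A linear change of coordinates, applied to $x$, $\beta$ and $\Theta$, leaves all predictive errors unchanged. We may therefore normalize the covariates so that
\begin{equation}\label{norm}
\E[g'\,xx^t]=I_p ,
\end{equation}
where derivatives of $g$ without an argument are evaluated at $x^t\beta$. In these coordinates, put $\mu=g(x^t\beta)-\E y$ and $T_{ijk}=\E[g''x_ix_jx_k]$, with subscripts denoting coordinates. For a matrix $B$, let $T[B]$ be the vector with entries $\sum_{j,k}T_{ijk}B_{jk}$. Define
\begin{gather*}
\tau=T[I_p],\qquad c=\E[g'x],\qquad S=\Var(\mu x),\qquad A=\E\left[(g')^2|x|^4\right],\\
N=\E\left[\mu|x|^2\left(g'\,\tau^tx-g''|x|^2\right)\right],\\
\Gamma_{kl}=\sum_i\tau_iT_{ikl}+2\sum_{i,j}T_{ijk}T_{ijl}-\E\left[g'''|x|^2x_kx_l\right].
\end{gather*}
The effect of mixing is governed by the two coefficients
\begin{align}
\dot C&=-A+\tfrac12N+\E[\mu\,\tau^tx]+\E\left[g'|x|^2c^tx\right]+\E\left[\mu\,c^tT[xx^t]\right]+\tfrac12\tr(S\Gamma),\label{Cdot}\\
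\ddot C&=p-2A+\tfrac32N-\E[\mu\,\tau^tx]+2\E\left[g'|x|^2c^tx\right]+2\E\left[\mu g'\,x^tT[xx^t]\right].\label{Cddot}
\end{align}

\begin{theorem}\label{T-exp}
Suppose Assumption~\ref{A1} holds, and let $(\beta_\alpha,C)$ be either $(\dot\beta_\alpha,\dot C)$ or $(\ddot\beta_\alpha,\ddot C)$. Then, uniformly in $\alpha\in[0,1]$,
\begin{equation}\label{expansion}
R_\beta(\beta_\alpha)-R_\beta(\hat\beta)=\frac{\alpha}{n^2}\left(\sigma^2C+O(n^{-1/2})\right)+\frac{\alpha^2}{2n}\left(\tr S+O(n^{-1/2})\right).
\end{equation}
If $\beta\ne0$, then $\tr S>0$ and the following hold.
\begin{enumerate}
\item If $C>0$, then for all large $n$, $R_\beta(\beta_\alpha)>R_\beta(\hat\beta)$ for every $\alpha\in(0,1]$.
\item If $C<0$, then every optimal ratio $\alpha_n$ satisfies $n\alpha_n\to\sigma^2|C|/\tr S$, and
\[
n^3\left(R_\beta(\hat\beta)-R_\beta(\beta_{\alpha_n})\right)\to\frac{\sigma^4C^2}{2\,\tr S}.
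\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app1}. We also show there that the approximate error $\dot r_\beta(\alpha)$ of \cite[Theorem 2.1]{YR} has slope $-\sigma^2(A+o(1))/n^2$ at zero. The approximation thus keeps only the first term of \eqref{Cdot}. The omitted terms enter at the same order in $n$ and in $\sigma^2$, so a larger sample does not make them negligible.

\section{The links for which mixing is always beneficial}\label{S-link}
One might hope that the omitted terms are harmless when the link is close to linear. The next theorem shows that any curvature at all can reverse the sign. For the response, we fix any family of conditional distributions indexed by $u=x^t\beta$, with mean $g(u)$, variance $\sigma^2g'(u)$, and all moments locally bounded in $u$.

\begin{theorem}\label{T-link}
Let $g$ be a $C^4$ link with $g'>0$, and fix one of the two mechanisms, with estimator $\beta_\alpha$ and coefficient $C$.
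\begin{enumerate}
\item If $g$ is affine, then under Assumption~\ref{A1} we have $\dot C=-A<0$ and $\ddot C=p-2A<0$. For all large $n$, some $\alpha>0$ strictly improves on $\hat\beta$.
\item If $g$ is not affine, then for every $p\ge2$ and $K_0>0$ there are $\beta\neq0$ and a centered $P_x$, with bounded density and bounded support, such that $C\ge K_0A$. In this model, for all large $n$,
\[
R_\beta(\beta_\alpha)>R_\beta(\hat\beta)\qquad\text{for every }\alpha\in(0,1].
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app2}. The second part applies to the logistic, exponential and softplus links, and to $g(u)=u+\epsilon\sin u$ for every $\epsilon\in(0,1)$. For linear mixing, it says that the exact slope can be positive and arbitrarily larger in magnitude than the negative slope of the approximation.

The construction uses one covariate that has coefficient zero and is rarely far from zero. Its large values occur at no more than two levels of the linear predictor. In the main case, the link is curved at one level, and at the other the mean response is many conditional standard deviations from its overall average. The coefficients contain the product of these two effects.

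For affine links and $\beta\ne0$, Theorem~\ref{T-exp} also ranks the mechanisms. The best gain from loss mixing is asymptotically $(2-p/A)^2$ times the best gain from linear mixing. Since $A>p^2$, this factor lies in $(1,4)$, in agreement with the approximate ordering in \cite[Section 2]{YR}.

\section{Logistic regression with Gaussian covariates}\label{S-log}
We now turn to a standard model. Let
\begin{equation}\label{logit}
x\sim N(0,\Sigma),\qquad y\mid x\sim\text{Bernoulli}\Big(\frac1{1+e^{-x^t\beta}}\Big),\qquad \theta=(\beta^t\Sigma\beta)^{1/2}.
\end{equation}
Here $\sigma^2=1$, and $\dot C$ and $\ddot C$ depend only on $p$ and $\theta$.

\begin{theorem}\label{T-log}
Consider model \eqref{logit} with any fixed $p\ge1$.
\begin{enumerate}
\item If $\theta\ge4$, then $\dot C>0$. Hence, for all large $n$, $R_\beta(\dot\beta_\alpha)>R_\beta(\hat\beta)$ for every $\alpha\in(0,1]$.
\item If $\theta\ge3p+5$, then also $\ddot C>0$. Hence, for all large $n$, $R_\beta(\ddot\beta_\alpha)>R_\beta(\hat\beta)$ for every $\alpha\in(0,1]$.
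\end{enumerate}
Moreover, let $t_*=\sqrt{2\pi}\,(27+\pi^2)/36\approx2.57$. Along any sequence of models with $p\to\infty$ and $\theta/p\to t\in(0,\infty)$, the coefficient $\ddot C$ is eventually negative if $t<t_*$ and eventually positive if $t>t_*$.
\end{theorem}

The proof, in Appendix~\ref{app3}, expresses both coefficients through four one-dimensional integrals. At $\theta=4$ the labels are still quite noisy: the best classifier errs on about $13\%$ of them. Some condition on the signal is needed, since both coefficients are negative at $\theta=0$, and hence for small $\theta$. The last statement shows that the condition for loss mixing must grow linearly with $p$.

\section{Asymptotic properties in proportional dimensions}\label{S-prop}
In fixed dimension, mixing can gain at most $O(n^{-3})$. The stakes are higher when $p/n\to\gamma\in(0,1)$, where linear mixing reduces the error of least squares by a constant factor \cite[Section 5.1]{YR}. The next theorem shows that this improvement does not extend to logistic regression.

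\begin{theorem}\label{T-prop}
Fix $\theta\ge4$ and $r>\theta$. There is $\gamma_0>0$ with the following property. Consider models \eqref{logit} with this $\theta$, with $\Theta=\{b:b^t\Sigma b\le r^2\}$, and with $p/n\to\gamma\in(0,\gamma_0)$. With probability tending to one, $\hat\beta$ and $\breve\beta$ are the unrestricted minimizers of their losses, and
\begin{equation}\label{gap}
\cR(\dot\beta_\alpha)\ge\cR(\hat\beta)+\frac{\theta\gamma^2}{20}\,\alpha\qquad\text{for all }\alpha\in[0,1].
\end{equation}
For all large $n$, the same inequality holds with $R_\beta$ in place of $\cR$.
\end{theorem}

The proof is in Appendix~\ref{app4}. Because \eqref{gap} holds for all $\alpha$ on a single event, it also covers ratios chosen from the data, even by an oracle that sees both the sample and $\beta$. The proof does not use Theorem~\ref{T-exp}, and it recovers the coefficient of $p^2$ in $\dot C$ by a different method.

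\section{Discussion}
The benefit of mixed-SSL in the linear model comes from a reduction in variance. With a nonlinear link, the supervised estimator has a conditional bias that varies with the design, and the semi-supervised estimator responds nonlinearly to the same design fluctuations. These effects are of the same order as the variance reduction. Whether mixing helps is then a property of the particular model. In fixed dimension it is decided by the sign of \eqref{Cdot} or \eqref{Cddot}, whenever that coefficient is nonzero. Both depend only on $P_x$, $g$ and $\beta$, so they can be estimated from the unlabeled data and a supervised fit.

Several cases remain outside our results. We assume total information. Theorem~\ref{T-link} does not characterize the links for $p=1$, and it does not cover the ELU link simulated in \cite{YR}, which is only once continuously differentiable. The constant $4$ in Theorem~\ref{T-log} is not optimized. In proportional dimensions, we treat only linear mixing and small $\gamma$.

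\begin{appendix}
\section{Proofs}\label{appA}
Subtracting the constant $\E y$ from both $g$ and $y$ changes none of $\hat L$, $\breve L$ and $\cR$, because $\E x=0$. We make this change in Appendices~\ref{app1}, \ref{app3} and \ref{app4}, so that $\mu=g(x^t\beta)$ there. Put
\[
\Psi(b)=\E\left[x\,g(x^tb)\right],\qquad \Psi_n(b)=P_n\left[x\,g(x^tb)\right].
\]
Then $\nabla\cR(b)=\Psi(b)-\Psi(\beta)$, and
\[
D(b):=\nabla\hat L(b)-\nabla\breve L(b)=\Psi_n(b)-\Psi(b)-\bar x\bar y .
\]

\subsection{Proof of Theorem~\ref{T-exp}}\label{app1}
Let $\Delta_j$ be the $j$-th derivative of $\Psi_n-\Psi$ at $\beta$, and let $\epsilon=y-\mu$. We call $\Delta_0,\dots,\Delta_3$, $\bar x$ and $\bar\mu=P_n\mu$ the \textit{design averages}, and $u=P_n[x\epsilon]$ and $\bar\epsilon=P_n\epsilon$ the \textit{noise averages}. Let $\omega$ be the sum of the norms of all of them. They are averages of centered i.i.d.\ variables with all moments finite, so $\E\omega^k=O(n^{-k/2})$ for every $k$.

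Let $\mathcal G$ be the event that $\omega\le\omega_0$, for a small constant $\omega_0$, and that $P_n[(1+|x|)^5F(x)]$ exceeds its mean by at most one. Then $\mathbb P(\mathcal G^c)=O(n^{-k})$ for every $k$. On $\mathcal G$, the derivatives of $\Psi_n$ up to order four are bounded on $\Theta$ by a constant.

\textit{Step 1: the event $\mathcal G^c$.} We need a bound proportional to $\alpha$. Let $\lambda_n$ be the infimum over $\Theta$ of the smallest eigenvalue of $\nabla^2\hat L$. For a sample of size $p$,
\[
\lambda_p\ge\frac{\det(X)^2}{p\,|X|^{2p-2}\max_iF(x_i)} .
\]
For Gaussian rows, $|\det X|$ is a constant times a product of independent $\chi$ variables, so $\E|\det X|^{-1/2}<\infty$. The density bound extends this to $P_x$, and the Cauchy--Schwarz inequality gives $\E\lambda_p^{-1/8}<\infty$. Split a sample of size $n$ into $k=\lfloor n/p\rfloor$ blocks of size $p$. Then $\lambda_n$ is at least half the arithmetic mean, and hence half the geometric mean, of $k$ independent copies of $\lambda_p$. For $k\ge32$ this yields
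\begin{equation}\label{invmom}
\E\lambda_n^{-4}\le16\left(\E\lambda_p^{-4/k}\right)^k\le16\left(\E\lambda_p^{-1/8}\right)^{32}.
\end{equation}
Let $\Lambda_n$ be the Lipschitz constant of $\breve L$ on $\Theta$. Its moments are bounded in $n$. Strong convexity and the optimality of $\hat\beta$ and $\ddot\beta_\alpha$ give
\[
\tfrac12(1-\alpha)\lambda_n|\ddot\beta_\alpha-\hat\beta|^2\le(1-\alpha)\left(\hat L(\ddot\beta_\alpha)-\hat L(\hat\beta)\right)\le\alpha\Lambda_n|\ddot\beta_\alpha-\hat\beta| .
\]
Treating $\alpha\le1/2$ and $\alpha>1/2$ separately, we get
\[
|\beta_\alpha-\hat\beta|\le\alpha\left(4\Lambda_n/\lambda_n+2\,\mathrm{diam}\,\Theta\right)
\]
for both mechanisms. Since $\cR$ is Lipschitz on $\Theta$, H\"older's inequality shows that $\mathcal G^c$ contributes $O(\alpha n^{-3})$ to \eqref{expansion}.

\textit{Step 2: dependence on $\alpha$.} On $\mathcal G$, the mixed loss $L_\alpha$ has gradient $O(\omega)$ at $\beta$ and Hessian $I_p+O(\omega+|b-\beta|)$ at $b$. So $\ddot\beta_\alpha=\beta+O(\omega)$ is an interior minimizer for every $\alpha$. Differentiating $\nabla\hat L(\ddot\beta_\alpha)=\alpha D(\ddot\beta_\alpha)$ in $\alpha$ gives
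\[
\partial_\alpha\ddot\beta_\alpha=(\nabla^2L_\alpha)^{-1}D(\ddot\beta_\alpha)=\Delta_0+O(\omega^2).
\]
A second differentiation gives $\partial^2_\alpha\ddot\beta_\alpha=O(\omega^2)$, because $\nabla D(\ddot\beta_\alpha)=O(\omega)$. Integrating the first identity gives $\partial_\alpha\dot\beta_\alpha=\breve\beta-\hat\beta=\Delta_0+O(\omega^2)$. Thus, for both mechanisms,
\[
\cR(\beta_\alpha)-\cR(\hat\beta)=\alpha\,\Phi+\tfrac12\alpha^2\left(|\Delta_0|^2+O(\omega^3)\right),\qquad \Phi=\nabla\cR(\hat\beta)^td,
\]
where $d=\breve\beta-\hat\beta$ for linear mixing and $d=\nabla\Psi_n(\hat\beta)^{-1}D(\hat\beta)$ for loss mixing. Since $\E|\Delta_0|^2=\tr S/n$, it remains to prove that
\[
\E[\Phi\mathbf 1_{\mathcal G}]=\sigma^2C/n^2+O(n^{-5/2}).
\]

\textit{Step 3: the terms that contribute.} Put $D_0=\Delta_0-\bar x\bar\mu$. On $\mathcal G$ the estimators solve
\[
\Psi_n(\hat\beta)-\Psi_n(\beta)=u,\qquad \Psi(\breve\beta)-\Psi(\beta)=D_0+u-\bar x\bar\epsilon .
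\]
Replace $\Psi_n$ and $\Psi$ by their cubic Taylor polynomials at $\beta$. This changes $\nabla\cR(\hat\beta)$ and $d$ by $O(\omega^4)$, and so changes $\Phi$ by $O(\omega^5)$. Now $\Phi$ is a fixed analytic function of the averages near zero. It vanishes when $u=0$, and also when all design averages vanish. We may replace it by its Taylor polynomial of degree four and drop $\mathbf 1_{\mathcal G}$, at a cost of $O(n^{-5/2})$ in expectation.

Each monomial of this polynomial contains a design average and a coordinate of $u$. Monomials with one noise factor have mean zero. A product of three noise averages has conditional mean $n^{-2}P_nf$ given $X$, for a function $f$ with all moments finite. Hence monomials with three noise factors contribute $O(n^{-5/2})$. Only the part of $\Phi$ that is quadratic in the noise remains.

Write $H_n=I_p+\Delta_1$, $T_n=T+\Delta_2$ and $e=H_n^{-1}u$. Expanding in the noise averages alone,
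\begin{align*}
\nabla\cR(\hat\beta)&=e+\tfrac12\left(T[ee^t]-H_n^{-1}T_n[ee^t]\right)+\cdots,\\
d&=d_0+d_1e-M\bar x\bar\epsilon+\cdots .
\end{align*}
Let $\phi$ be the local inverse of $v\mapsto\Psi(\beta+v)-\Psi(\beta)$, and let $T\cdot v$ be the matrix with entries $\sum_kT_{ijk}v_k$. The coefficients are
\begin{align*}
\text{linear mixing:}\quad&M=\nabla\phi(D_0),\quad d_0=\phi(D_0),\quad d_1=MH_n-I_p;\\
\text{loss mixing:}\quad&M=H_n^{-1},\quad d_0=MD_0,\quad d_1=M(\Delta_1-T_n\cdot d_0).
\end{align*}
Put $\delta=P_n[g'x]-c$. Then $\E[uu^t\mid X]=\sigma^2H_n/n$ and $\E[u\bar\epsilon\mid X]=\sigma^2(c+\delta)/n$. Up to terms of degree three in $\delta$ and the design averages, the conditional mean of the quadratic part is therefore $\sigma^2/n$ times
\begin{equation}\label{three}
\tfrac12d_0^t\left(T[H_n^{-1}]-H_n^{-1}T_n[H_n^{-1}]\right)+\tr\left(d_1H_n^{-1}\right)-(c+\delta)^tH_n^{-1}M\bar x .
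\end{equation}
This expression has no constant term, and its linear terms have mean zero. We need its terms of degree two.

\textit{Step 4: evaluation.} For both mechanisms, the first summand of \eqref{three} contributes $\Xi/2$, where $\Xi=\Delta_0^t(\Delta_1\tau-\Delta_2[I_p])$.

For linear mixing, $\phi(w)=w-\frac12T[ww^t]+O(|w|^3)$ and $\nabla\phi(w)=\nabla\Psi(\beta+\phi(w))^{-1}$. Hence
\[
\nabla\phi(w)=I_p-T\cdot w+O(|w|^2),\qquad \tr\,\nabla\phi(w)=p-\tau^tw+\tfrac12w^t\Gamma w+O(|w|^3).
\]
The second summand of \eqref{three} is $\tr\,\nabla\phi(D_0)-\tr H_n^{-1}$. So the terms of degree two in \eqref{three} are
\[
\tfrac12\Xi+\left(\bar\mu\,\tau^t\bar x+\tfrac12\Delta_0^t\Gamma\Delta_0-\tr\Delta_1^2\right)+\left(-\delta^t\bar x+c^t\Delta_1\bar x+c^tT[\Delta_0\bar x^t]\right).
\]
For loss mixing, the second summand is $\tr(H_n^{-2}\Delta_1)-d_0^tT_n[H_n^{-2}]$, with $d_0=\Delta_0-\Delta_1\Delta_0-\bar x\bar\mu+\cdots$. The terms of degree two are
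\[
\tfrac12\Xi+\left(-2\,\tr\Delta_1^2+\Xi+2\Delta_0^tT[\Delta_1]+\bar\mu\,\tau^t\bar x\right)+\left(-\delta^t\bar x+2c^t\Delta_1\bar x\right).
\]
Each expectation is a covariance divided by $n$. By \eqref{norm},
\begin{gather*}
n\E\,\Xi=N,\qquad n\E\,\tr\Delta_1^2=A-p,\qquad n\E\,\delta^t\bar x=p,\qquad n\E\,\Delta_0^t\Gamma\Delta_0=\tr(S\Gamma),\\
n\E\,\bar\mu\bar x=\E[\mu x],\qquad n\E\,\Delta_1\bar x=\E\left[g'|x|^2x\right],\qquad n\E\,\Delta_0\bar x^t=\E[\mu xx^t],\\
n\E\,\Delta_0^tT[\Delta_1]=\E\left[\mu g'x^tT[xx^t]\right]-\E[\mu\,\tau^tx].
\end{gather*}
Substitution gives \eqref{Cdot} and \eqref{Cddot}, which proves \eqref{expansion}.

Suppose $\beta\ne0$ and $\tr S=0$, and put $v=x^t\beta$. Then $v\,g(v)$ is almost surely equal to its mean, which is $\mathbb Cov(v,g(v))>0$. Since $g$ is increasing, this equation has at most two solutions $v$, whereas $v$ has a density. Thus $\tr S>0$, and both conclusions follow from \eqref{expansion}.

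Finally, the slope in \cite{YR} is
\[
\dot r_\beta'(0)=-\frac{\sigma^2}{n}\Big(\E\,\tr H_n^{-1}-\frac{n-1}{n}p\Big).
\]
The identity $H_n^{-1}=I_p-\Delta_1+\Delta_1^2-\Delta_1^3H_n^{-1}$ and \eqref{invmom} show that it equals $-\sigma^2(A+o(1))/n^2$. \qed

\subsection{Proof of Theorem~\ref{T-link}}\label{app2}
If $g$ is affine, then $T$, $\Gamma$, $N$ and $c$ vanish. Also $A>(\E[g'|x|^2])^2=p^2$. The first part follows from \eqref{expansion} with $\alpha=n^{-2}$.

Suppose now that $g$ is not affine. Put $\mu_0=(g(1)+g(-1))/2$, and define three functions on $\mathbb R$:
\[
\nu=\frac{g-\mu_0}{(g')^{1/2}},\qquad\kappa=\frac{g''}{(g')^{3/2}},\qquad\chi=\frac{g'''}{(g')^2}.
\]
We use two facts. First, $\nu$ is unbounded, since
\[
\int_1^\infty\nu^{-2}=\int_1^\infty\frac{g'}{(g-\mu_0)^2}\le\frac1{g(1)-\mu_0}<\infty .
\]
Second, $3\kappa^2>\chi$ at some point. Otherwise the function $(g')^{-2}$, whose second derivative is $2(3\kappa^2-\chi)/g'$, would be positive and concave on $\mathbb R$, and hence constant.

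\textit{Step 1: the designs.} Let $\beta=e_1$, the first basis vector. Choose finitely many triples $(u_i,z_i,a_i)$ with $z_i\ne0$, $a_i>0$ and $\sum_ia_i=1$. Write $\langle f\rangle=\sum_ia_if(u_i,z_i)$. For large $K$, put mass $a_i/(Kz_i)^2$ at the point
\[
u_ie_1+Kz_i\,g'(u_i)^{-1/2}e_2 .
\]
Spread the remaining mass uniformly over the points whose second coordinate is $0$ and whose other coordinates are $\pm1$. Translate this bulk by a vector of length $O(1/K)$ so that the whole distribution is centered.

As $K\to\infty$, we have $\E y\to\mu_0$ and $\E[g'xx^t]=H_\infty+O(1/K)$, where $H_\infty$ is positive definite and $H_\infty e_2=e_2$. Apply the normalization \eqref{norm} with the symmetric square root. The special points then lie at $Kz_ig'(u_i)^{-1/2}e_2+O(1)$, while the bulk stays bounded and has second coordinate $O(1/K)$. Hence all first and second moments are bounded, and all third moments are $O(K)$. Moreover,
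\begin{gather*}
S_{22}\to\langle\nu^2\rangle,\qquad T/K\to\langle z\kappa\rangle\,e_2^{\otimes3},\qquad A/K^2\to\langle z^2\rangle,\\
N/K^2\to\langle z\kappa\rangle\langle z\nu\rangle-\langle z^2\kappa\nu\rangle,\qquad
\Gamma/K^2\to\left(3\langle z\kappa\rangle^2-\langle z^2\chi\rangle\right)e_2e_2^t .
\end{gather*}
The terms of \eqref{Cdot} and \eqref{Cddot} that involve $c$, and the term $\E[\mu\,\tau^tx]$, are $O(K)$. Therefore $\dot C/K^2\to\dot q$ and $\ddot C/K^2\to\ddot q$, where
\begin{align*}
\dot q&=-\langle z^2\rangle-\tfrac12\langle z^2\kappa\nu\rangle+\tfrac12\langle z\kappa\rangle\langle z\nu\rangle+\tfrac12\langle\nu^2\rangle\left(3\langle z\kappa\rangle^2-\langle z^2\chi\rangle\right),\\
\ddot q&=-2\langle z^2\rangle-\tfrac32\langle z^2\kappa\nu\rangle+\tfrac72\langle z\kappa\rangle\langle z\nu\rangle .
\end{align*}
We show that each can be made arbitrarily large while $\langle z^2\rangle\le1$.

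\textit{Step 2: linear mixing.} Choose $u_1$ and $a\in(0,1)$ with $3a\kappa(u_1)^2>\chi(u_1)$. Use the triples $(u_1,1,a)$ and $(u_2,z_2,1-a)$. As $z_2\to0$, $\dot q$ tends to
\[
\tfrac12a(1-a)\left(3a\kappa(u_1)^2-\chi(u_1)\right)\nu(u_2)^2
\]
plus a constant that does not depend on $u_2$. Choose $u_2$ with $|\nu(u_2)|$ large, and then $z_2$ small.

\textit{Step 3: loss mixing.} The single triple $(u,1,1)$ gives $\ddot q=-2+2\kappa(u)\nu(u)$. The two triples $(u,\pm1,\frac12)$ give $\ddot q=-2-\frac32\kappa(u)\nu(u)$. This settles the case in which $\kappa\nu$ is unbounded.

If $\kappa\nu$ is bounded, fix $u_1$ with $\kappa(u_1)\ne0$, and let $u_2$ run through a sequence with $|\nu(u_2)|\to\infty$. Then $\kappa(u_2)\to0$. The triples $(u_1,1,\frac12)$ and $(u_2,z_2,\frac12)$, with the appropriate sign $z_2=\pm1$, give
\[
\ddot q=\tfrac78|\kappa(u_1)\nu(u_2)|+O(1)\to\infty .
\]

In each case we obtain a centered, finitely supported distribution with $C>K_0A$. Convolve it with the uniform distribution on a small ball around zero. The result is centered and has a bounded density and bounded support. The quantities $A$ and $C$ are continuous in the radius of the ball, so the inequality persists. Assumption~\ref{A1} holds, and Theorem~\ref{T-exp} applies. \qed

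\subsection{Proof of Theorem~\ref{T-log}}\label{app3}
\textit{Step 1: exact formulas.} The centered link is $g(u)=\frac12\tanh(u/2)$. It satisfies
\[
g^2=\tfrac14-g',\qquad gg'=-\tfrac12g'',\qquad(g')^2=\tfrac16(g'-g'''),\qquad gg''=-\tfrac16g'-\tfrac13g'''.
\]
By symmetry $c=0$. Thus \eqref{Cdot} and \eqref{Cddot} become
\begin{align*}
\dot C&=\E\left[\left(\tfrac13g'''-\tfrac1{12}g'\right)|x|^4\right]-\tfrac14|\tau|^2+\E[\mu\,\tau^tx]+\tfrac12\tr(S\Gamma),\\
\ddot C&=p+\E\left[\left(\tfrac56g'''-\tfrac1{12}g'\right)|x|^4\right]-\tfrac34|\tau|^2-|T|^2-\E[\mu\,\tau^tx].
\end{align*}
Let $Z\sim N(0,1)$, $M_j=\E[Z^jg'(\theta Z)]$ and $k=p-1$. In the coordinates \eqref{norm} we may take $x^t\beta=\theta Z$ and $x_1=Z/\sqrt{M_2}$, with the other $k$ coordinates independent $N(0,1/M_0)$. Put
\begin{gather*}
a=\frac{M_2}{M_0},\qquad b=\frac{M_4}{M_2},\qquad e=\frac{M_6}{M_4},\qquad\rho=\frac1{\theta^2M_2},\\
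\bar a=1-a,\qquad\bar b=3-b,\qquad W=\bar b+k\bar a,\\
q_1=12-9b+be,\qquad q_2=2-5a+ab .
\end{gather*}
Gaussian integration by parts gives $\E[Zg]=\theta M_0$ and
\begin{gather*}
\theta\,\E[Zg'']=-\bar aM_0,\qquad\theta\,\E[Z^3g'']=-\bar bM_2,\\
\theta^2\E[g''']=-\bar aM_0,\qquad\theta^2\E[Z^2g''']=q_2M_0,\qquad\theta^2\E[Z^4g''']=q_1M_2 .
\end{gather*}
Up to permutation of indices, the nonzero entries of $T$ are $T_{111}=-\bar b\sqrt\rho$ and $T_{1jj}=-\bar a\sqrt\rho$ for $j\ge2$. Consequently,
\begin{gather*}
|\tau|^2=\rho W^2,\qquad|T|^2=\rho(\bar b^2+3k\bar a^2),\qquad\E[\mu\,\tau^tx]=-\rho W\theta^2M_0,\\
\E\left[g'|x|^4\right]=\rho\theta^2\left(b+k(k+4)a\right),\qquad
\E\left[g'''|x|^4\right]=\rho\left(q_1+2kq_2-k(k+2)a\bar a\right).
\end{gather*}
The matrices $S$ and $\Gamma$ are diagonal. Their first diagonal entries are $S_1$ and $\rho(f_0+kf_1)$, and their remaining diagonal entries are $S_2$ and $\rho(f_1+(k+2)\bar a)$, where
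\begin{gather*}
S_1=\frac{1/4-\theta^2M_0^2}{M_2}-1,\qquad S_2=\frac1{4M_0}-1,\\
f_0=3\bar b^2-q_1=15-9b+3b^2-be,\\
f_1=\bar a\bar b+2\bar a^2-q_2=3-b-2a+2a^2 .
\end{gather*}
Collecting powers of $k$ gives $\dot C=\rho(C_0+C_1k+C_2k^2)$, with
\begin{align}
C_0&=-\tfrac1{12}\theta^2b+\tfrac13q_1-\tfrac14\bar b^2-\bar b\,\theta^2M_0+\tfrac12S_1f_0,\nonumber\\
C_1&=-\tfrac13\theta^2a+\tfrac23(q_2-a\bar a)-\tfrac12\bar a\bar b-\bar a\,\theta^2M_0+\tfrac12S_1f_1+S_2\left(\bar a+\tfrac12f_1\right),\nonumber\\
C_2&=-\tfrac1{12}\theta^2a+\bar a\left(\tfrac12S_2-\tfrac13a-\tfrac14\bar a\right).\label{C2}
\end{align}
Similarly,
\begin{align}
\ddot C/\rho={}&p/\rho-\tfrac1{12}\theta^2\left(b+k(k+4)a\right)+\tfrac56\left(q_1+2kq_2-k(k+2)a\bar a\right)\nonumber\\
&+W\theta^2M_0-\tfrac34W^2-(\bar b^2+3k\bar a^2).\label{Closs}
\end{align}

\textit{Step 2: bounds on the integrals.} We have
\[
M_j=\frac{1}{\sqrt{2\pi}\,\theta^{j+1}}\int u^jg'(u)\,e^{-u^2/(2\theta^2)}\,du .
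\]
The logistic density $g'$ has second, fourth and sixth moments $\pi^2/3$, $7\pi^4/15$ and $31\pi^6/21$. Reweighting a distribution by a decreasing function of $u^2$ lowers the mean of $u^2$. Hence
\begin{equation}\label{bounds}
\begin{gathered}
\theta^2a\le\frac{\pi^2}3,\qquad\theta^2b\le\frac{7\pi^2}5,\qquad\theta^2e\le\frac{155\pi^2}{49},\\
1-\frac{\pi^2}{6\theta^2}\le\sqrt{2\pi}\,\theta M_0\le1,\qquad M_2\le\frac{1.313}{\theta^3}.
\end{gathered}
\end{equation}

\textit{Step 3: linear mixing.} Let $\theta\ge4$. By \eqref{bounds}, $a\le0.206$, $b\le0.864$, $e\le1.96$ and $\theta^2M_0\le0.4\theta$. It follows that
\begin{gather*}
\bar a\ge0.79,\qquad q_1\ge4.2,\qquad q_2-a\bar a\ge0.76,\qquad f_0\ge5.5,\qquad f_1\ge1.7,\\
S_2\ge1.5,\qquad S_1\ge0.069\theta^3-1\ge0.85\theta .
\end{gather*}
Bounding term by term, with $\bar a\le1$ and $0<\bar b\le3$,
\begin{align*}
C_0&\ge-1.16+1.4-2.25-1.2\theta+2.33\theta>0,\\
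C_1&\ge-1.1+0.5-1.5-0.4\theta+0.72\theta+2.46>0,\\
C_2&\ge-0.275+0.79\,(0.75-0.268)>0.1 .
\end{align*}
So $\dot C>0$ for every $k\ge0$. Since $\rho\ge\theta/1.313$, we also obtain
\begin{equation}\label{C2bound}
\rho C_2>\theta/14 .
\end{equation}

\textit{Step 4: loss mixing.} Let $\theta\ge3p+5=3k+8$. Now \eqref{bounds} gives $a\le0.052$, $b\le0.216$ and $\theta^2M_0\ge0.388\theta$. The first line of the right side of \eqref{Closs} is at least
\[
-1.16-0.275k(k+4)+\tfrac56\left(10.05+3.48k-0.052k(k+2)\right)\ge7.2+1.7k-0.32k^2 .
\]
We have $\bar b^2+3k\bar a^2\le3W$ and $2.78+0.94k\le W\le3+k$. So the second line is at least
\[
W\left(\theta^2M_0-\tfrac34W-3\right)\ge W(0.41k-2.15)\ge0.38k^2-1.1k-6.5 .
\]
Adding the two bounds gives $\ddot C/\rho\ge0.7+0.6k+0.06k^2>0$.

Assumption~\ref{A1} holds in model \eqref{logit}, so Theorem~\ref{T-exp} gives the statements about the errors. Finally, as $\theta\to\infty$, dominated convergence gives $\theta^2a\to\pi^2/3$ and $\theta M_0\to(2\pi)^{-1/2}$. If $p\to\infty$ and $\theta/p\to t$, then \eqref{Closs} yields
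\[
\frac{\ddot C}{\rho p^2}\to\frac t{\sqrt{2\pi}}-\frac34-\frac{\pi^2}{36},
\]
which has the sign of $t-t_*$. \qed

\subsection{Proof of Theorem~\ref{T-prop}}\label{app4}
We use the convex Gaussian min-max theorem \citep{gordon1988,thrampoulidis2015} in the following form. Let $\mathcal B\subset\mathbb R\times\mathbb R^{p-1}$ and $\mathcal Q\subset\mathbb R^n$ be compact, and let $f$ be continuous on $\mathcal B\times\mathcal Q$. Let the matrix $\mathbf G$ and the vectors $z'$ and $z''$ have independent standard normal entries. Writing $b=(b_1,b_\perp)$, put
\begin{align*}
\mathsf P&=\min_{b\in\mathcal B}\max_{q\in\mathcal Q}\left\{q^t\mathbf Gb_\perp+f(b,q)\right\},\\
\mathsf A&=\min_{b\in\mathcal B}\max_{q\in\mathcal Q}\left\{|b_\perp|\,q^tz'+|q|\,b_\perp^tz''+f(b,q)\right\}.
\end{align*}
Then $\mathbb P(\mathsf P<v)\le2\,\mathbb P(\mathsf A\le v)$ for all $v$. If the sets are convex and $f$ is convex-concave, then also $\mathbb P(\mathsf P>v)\le2\,\mathbb P(\mathsf A\ge v)$. The usual statement has no coordinate $b_1$. To obtain this form, apply it to the vector $(\varepsilon b_1,b_\perp)$ and let $\varepsilon\to0$.

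We may assume $\Sigma=I_p$, $\beta=\theta e_1$ and $\gamma<1$. After centering, $y=\pm\frac12$ and $g(u)=\frac12\tanh(u/2)$. Let $\mathsf h(t)=\E g'(tZ)$, so that $\Psi(b)=\mathsf h(|b|)\,b$. Write $h=\mathsf h(\theta)=M_0$ and $h'=\mathsf h'(\theta)$. The function $t\,\mathsf h(t)$ is strictly increasing, with derivative $M_2$ at $\theta$. By convexity,
\begin{equation}\label{convex}
\cR(\dot\beta_\alpha)-\cR(\hat\beta)\ge\alpha\Phi,\qquad\Phi=\left(\mathsf h(|\hat\beta|)\hat\beta-h\beta\right)^t(\breve\beta-\hat\beta).
\end{equation}
We find the limit of $\Phi$. All limits of random quantities below are in probability.

\textit{Step 1: the semi-supervised estimator.} Let $w=X^tY/n$. Then $w_1\to\theta h$, $|w_\perp|^2\to\gamma/4$ and $|\bar x\bar y|\to0$. For small $\gamma$ there is $\breve\theta<r$ with
\[
\left(\breve\theta\,\mathsf h(\breve\theta)\right)^2=\theta^2h^2+\gamma/4 .
\]
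Put $\breve h=\mathsf h(\breve\theta)$. With probability tending to one, the equation $\Psi(b)=w-\bar x\bar y$ has a solution in the interior of $\Theta$. This solution is $\breve\beta$, and $|\breve\beta-w/\breve h|\to0$.

\textit{Step 2: a scalar system.} We need the limits of $\hat\beta_1$, $|\hat\beta_\perp|$ and $w^t\hat\beta$. To obtain the last one, we perturb the loss to $\hat L(b)-\eta\,w^tb=P_n\ell_\eta(y,x^tb)$, where $\ell_\eta(y,v)=G(v)-(1+\eta)yv$.

Let $(Z,y)$ be distributed as the first covariate and the response, and let $Z'\sim N(0,1)$ be independent of them. Given $m$, $s$ and $\lambda\ge0$, define the bounded variable $\zeta$ by
\begin{equation}\label{zeta}
\zeta=(1+\eta)y-g(V),\qquad V=mZ+sZ'+\lambda\zeta ,
\end{equation}
and put $J=\E[g'(V)/(1+\lambda g'(V))]$. Consider the equations
\begin{equation}\label{system}
\E[Z\zeta]=0,\qquad\lambda J=\gamma,\qquad\lambda^2\E\zeta^2=\gamma s^2 .
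\end{equation}
For $\eta=0$ they are a form of those in \cite{sur2019}.

Substitute $\gamma=\varepsilon^2$, $\lambda=\varepsilon^2l$ and $s=\varepsilon s_0$. The equations become $\E[Z\zeta]=0$, $lJ=1$ and $l^2\E\zeta^2=s_0^2$, which are smooth in all variables and even in $\varepsilon$. At $\varepsilon=\eta=0$ they are solved by $(m,l,s_0)=(\theta,1/h,h^{-1/2})$. The Jacobian there is triangular, with diagonal entries $-M_2$, $h$ and $-2h^{-1/2}$. The implicit function theorem gives a smooth solution for small $(\varepsilon,\eta)$, even in $\varepsilon$, with $m^2+s^2<r^2$. We denote it by $(m_\eta,s_\eta,\lambda_\eta)$, with associated variables $\zeta_\eta$ and $V_\eta$. From Step 4 on, $(m,s,\lambda,\zeta,V)$ denotes the solution at $\eta=0$, for which
\begin{equation}\label{orders}
m=\theta+O(\gamma),\qquad s^2=\gamma/h+O(\gamma^2),\qquad\lambda=\gamma/h+O(\gamma^2).
\end{equation}

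\textit{Step 3: the supervised estimator.} Let $\mathcal D=\{(m,s):s\ge0,\ m^2+s^2\le r^2\}$. As in \cite{montanari2019}, it is convenient to write the limiting problem in a space of random variables. With $\|\cdot\|$ the $L^2$ norm, define
\[
E_\eta(m,s)=\min_{\|\xi\|\le s\sqrt\gamma}\E\,\ell_\eta(y,mZ+sZ'+\xi).
\]
We claim that $(m_\eta,s_\eta)$ is its unique minimizer on $\mathcal D$. Integration by parts and \eqref{system} give $\E[Z'\zeta_\eta]=-\sqrt\gamma\,\|\zeta_\eta\|$. For any feasible $U=mZ+sZ'+\xi$, therefore,
\[
-\E[\zeta_\eta U]=s\sqrt\gamma\,\|\zeta_\eta\|-\E[\zeta_\eta\xi]\ge0,
\]
with equality for $U=V_\eta$. The derivative of $\ell_\eta(y,\cdot)$ at $V_\eta$ is $-\zeta_\eta$, so convexity gives $\E\ell_\eta(y,U)\ge\E\ell_\eta(y,V_\eta)$. By strict convexity, equality forces $U=V_\eta$, and then $\xi$ is a multiple of $\zeta_\eta$. In that case $(m-m_\eta)Z+(s-s_\eta)Z'$ is bounded, so $(m,s)=(m_\eta,s_\eta)$. This proves the claim.

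Now minimize $P_n\ell_\eta(y,x^tb)$ over $\{b:(b_1,|b_\perp|)\in\mathcal K\}$, for a compact set $\mathcal K\subset\mathcal D$. Condition on $Y$ and on the first column $z$ of $X$. The convex conjugate of $\ell_\eta(y,\cdot)$ is continuous on a compact interval and infinite elsewhere, so this problem has the form $\mathsf P/n$. In $\mathsf A$, the direction $-z''$ for $b_\perp$ is optimal for every $q$. Write $-s|z''||q|=\min_{|\xi|\le s|z''|}q^t\xi$, and exchange this minimum with the maximum over $q$. This gives
\[
\frac{\mathsf A}{n}=\min_{(m,s)\in\mathcal K}\ \min_{|\xi|\le s|z''|}\ \frac1n\sum_{i=1}^n\ell_\eta(y_i,mz_i+sz_i'+\xi_i).
\]

The inner minimum converges to $E_\eta(m,s)$ when $|\eta|$ is small. To see this, choose $\lambda$ in \eqref{zeta} with $\lambda\|\zeta\|=s\sqrt\gamma$. Such a $\lambda$ exists by continuity: as $\lambda\to\infty$, $V$ tends to the minimizer of $\ell_\eta(y,\cdot)$, whose modulus is infinite for $\eta\ge0$ and diverges as $\eta\uparrow0$. The tangent inequality
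\[
\ell_\eta(y,mZ+sZ'+\xi)\ge\ell_\eta(y,V)+\lambda\zeta^2-\zeta\xi
\]
and the Cauchy--Schwarz inequality show that $E_\eta(m,s)=\E\ell_\eta(y,V)$. Applied to the sample, with $|z''|^2/n\to\gamma$ and the law of large numbers, they give the same lower bound in the limit. A feasible choice $\xi_i=(1+o(1))\lambda\zeta_i$ attains it. The convergence is uniform on $\mathcal D$, because the Lipschitz constants in $(m,s)$ are bounded in probability.

Taking $\mathcal K=\mathcal D$, the min-max theorem gives
\[
v_n(\eta):=\min_{b\in\Theta}\left\{\hat L(b)-\eta\,w^tb\right\}\to v(\eta):=\E\ell_\eta(y,V_\eta).
\]
Next take $\eta=0$, and let $\mathcal K$ be the complement in $\mathcal D$ of a small open neighborhood of the minimizer. The one-sided inequality shows that $(\hat\beta_1,|\hat\beta_\perp|)$ converges to that minimizer. In particular, $\hat\beta$ is interior with probability tending to one.

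The feasible set does not depend on $\eta$, so
\[
-\eta\,\E[yV_\eta]\le v(\eta)-v(0)\le-\eta\,\E[yV_0],
\]
and hence $v'(0)=-\E[yV_0]$. For both signs of $\eta$ we have $\eta\,w^t\hat\beta\le v_n(0)-v_n(\eta)$. Letting $n\to\infty$ and then $\eta\to0$ gives $w^t\hat\beta\to\E[yV_0]$.

\textit{Step 4: the limiting slope.} From now on $\eta=0$. Since $\E[yV]=m\theta h+\lambda\E[y\zeta]$, Step 3 gives $w_\perp^t\hat\beta_\perp\to\lambda\E[y\zeta]$. Put $\hat\theta=(m^2+s^2)^{1/2}$ and $\hat h=\mathsf h(\hat\theta)$. By \eqref{system}, $s^2=\lambda\E\zeta^2/J$. Therefore $\Phi$ converges to
\begin{equation}\label{limit}
\Phi_\infty=(\hat hm-\theta h)\Big(\frac{\theta h}{\breve h}-m\Big)+\hat h\lambda\Big(\frac{\E\zeta^2+\E[g(V)\zeta]}{\breve h}-\frac{\E\zeta^2}J\Big).
\end{equation}

We expand this in $\gamma$. For the functions $f(v)=f(Z,y,v)$ used below, $\E f(V)$ is smooth in $(m,s,\lambda)$ and even in $s$. By \eqref{orders},
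\[
\E f(V)=\E f+(m-\theta)\E[Zf']+\lambda\,\E[(y-g)f']+\tfrac12s^2\,\E f''+O(\gamma^2),
\]
where $f$, $g$ and their derivatives on the right are evaluated at $v=\theta Z$. Taking $f=Z(y-g)$ gives
\[
m-\theta=-\frac{\gamma h'}{2hM_2}+O(\gamma^2).
\]
Taking $f=g\,(y-g)$, and using $\E[(y-g)^2\mid Z]=g'$, gives
\[
\E[g(V)\zeta]=\frac\gamma{2h}\Big(\frac{h'}{M_2}\E[Zgg']-\E[gg'']\Big)+O(\gamma^2).
\]
If $f$ does not depend on $y$, the term in $\lambda$ vanishes. Hence
\begin{gather*}
\hat hm=\E[Zg(mZ+sZ')]=\E[Zg(V)]+O(\gamma^2)=\theta h+O(\gamma^2),\\
J=\hat h-\frac\gamma h\,\E[(g')^2]+O(\gamma^2).
\end{gather*}
The first identity shows that the first product in \eqref{limit} is $O(\gamma^3)$. It also gives $(\hat\theta\hat h)^2=\theta^2h^2+\gamma h+O(\gamma^2)$. Comparing with Step 1,
\[
\breve h-\hat h=\frac{\gamma h'\,(1/4-h)}{2\theta hM_2}+O(\gamma^2).
\]
Since $\E\zeta^2=h+O(\gamma)$, we obtain
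\begin{align*}
\Phi_\infty&=\frac\gamma h\left(\E[g(V)\zeta]-(\breve h-J)\right)+O(\gamma^3)\\
&=\frac{\gamma^2}{h^2}\left[\frac{h'}{2M_2}\Big(\E[Zgg']-\frac{1/4-h}\theta\Big)-\E\Big[(g')^2+\frac12gg''\Big]\right]+O(\gamma^3).
\end{align*}
In the notation of Appendix~\ref{app3},
\begin{gather*}
h'=-\frac{\bar ah}\theta,\qquad\E[Zgg']=\frac{\bar ah}{2\theta},\qquad\frac14-h=hS_2,\\
\E\Big[(g')^2+\frac12gg''\Big]=\frac h{12}+\frac{\bar ah}{3\theta^2}.
\end{gather*}
Substituting, and using $1/h=\rho\theta^2a$, gives $\Phi_\infty=\rho C_2\gamma^2+O(\gamma^3)$ with $C_2$ as in \eqref{C2}. By \eqref{C2bound}, $\Phi_\infty>\theta\gamma^2/20$ for all small $\gamma$. Together with \eqref{convex}, this proves \eqref{gap}.

Finally, $|\Phi|$ is bounded by a constant that depends only on $r$, so $\E\Phi\to\Phi_\infty$. Taking expectations in \eqref{convex} gives the statement for $R_\beta$. \qed
\end{appendix}

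\end{document}
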